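# Beating the oracle rate in sparse median regression with symmetric unimodal errors of vanishing scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Gallagher and Kulasekera (2013) test adaptive $L_1$ quantile regression on a heterogeneous model whose noise scale can approach zero. That model lies outside their theory, and we ask what the best rate is for errors of this kind. We assume that the errors are conditionally symmetric and unimodal, with a scale that falls below $t$ with probability of order $t^\alpha$, where $2/3<\alpha<3/2$. The scale may depend on the covariates in any way. We also assume light-tailed, nondegenerate covariates (for example Gaussian), $s$ nonzero coefficients separated from zero, and $s\log^2(n\vee p)\le n^{1-\zeta}$ for some $\zeta>0$. The minimax Euclidean error is then $n^{-1/2}+(s/n)^{1/\gamma}$ with $\gamma=\max(\alpha,2\alpha-1)$, up to a power of $\log n$ in the second term only. It is attained in polynomial time, without knowing $\alpha$ or estimating the scale function. For $\alpha=1$, the whole coefficient vector is therefore root-$n$ estimable for $s$ almost as large as $\sqrt n$. In the test model itself the optimal error is $s/n$ up to logarithms, the square of the oracle rate.

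*Keywords:* Adaptive; Median regression; Heterogeneous errors; Oracle rate; Minimax rate

## 1. Introduction

We observe independent copies $(\mathbf x_i,y_i)$, $i=1,\dots,n$, of a pair satisfying

$$y=\mathbf x^T\beta^*+\epsilon,\qquad \mathbf x=(1,\mathbf z^T)^T\in\mathbb R^{p+1}. \tag{1}$$

The error has conditional median zero, and its law may vary with $\mathbf x$. Only $s$ of the $p$ slopes are nonzero.

The usual benchmark for (1) is the oracle estimator, that is, quantile regression on the true support. Its error is of order $\sqrt{s/n}$ under standard conditions. The $L_1$ penalized estimator of Belloni and Chernozhukov (2011) misses this rate by a logarithmic factor. Zheng et al. (2013) remove the factor with adaptive weights. Wang et al. (2012), Fan et al. (2014) and Tan et al. (2022) obtain oracle properties with concave penalties. These analyses assume a bounded conditional error density, and in the regular setting weighting the observations improves only the constant (Newey and Powell, 1990).

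The heterogeneous example of Zheng et al. (2013), their model 2, does not meet that assumption. It is adapted from Wang et al. (2012), and it multiplies a normal error by $\Phi(z_k)$, where $z_k$ is a standard normal covariate. The noise scale is thus uniform on an interval starting at zero. Is the oracle rate still the right benchmark for such errors, when nothing is known about how the scale depends on $\mathbf x$?

Faster rates are known in two situations. In the first, the scale function has a known form. Baby et al. (2023) take $\mathbf x\sim N(0,I_d)$ and scale $|f^T\mathbf x|$. They estimate $f$ and $\beta^*$ alternately, and find the minimax error $n^{-1/2}+d/n$ up to logarithms. This is the closest earlier result. In the second, the noise law is unknown but is not tied to the covariates. Pensia et al. (2019) and Compton and Schramm (2026) give estimators for this case, the latter in polynomial time in growing dimension. In fixed dimension, nonstandard rates for singular densities go back to Ibragimov and Has'minskii (1981), and for median regression to Knight (1998).

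General dependence on the covariates brings a further difficulty. The accurate observations may all lie near an unknown subspace, and then they say little about the directions normal to it. We show that this costs an additive $n^{-1/2}$, whatever the dimension. Under the conditions listed in the abstract, which Section 3.1 makes precise, the results are as follows.

- First, reweighting the observations after adaptive $L_1$ median regression gives error $O_p(n^{-1/2})$, plus $(s/n)^{1/\gamma}$ times a power of $\log n$. For $\alpha=1$, this extends the rate of Baby et al. (2023) from one parametric family to all scale functions with that index, and the first term carries no logarithm.
- Second, both terms are necessary. The threshold $3/2$ is also sharp: for $3/2<\alpha<3$ no estimator improves on $\sqrt{s/n}$ in the worst case.
- Third, in model 2 the optimal error is $s/n$ up to logarithms. When $s\to\infty$, the oracle and adaptive $L_1$ estimators improve on $\sqrt{s/n}$ there by at most a logarithmic factor.

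Section 2 defines the estimators and Section 3 states their properties. Section 4 treats model 2, and Section 5 concludes. The main proofs are in the appendices.

## 2. The reweighted adaptive $L_1$ median regression

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $S$ consist of the index $0$ and the indices of the nonzero slopes. Put $d=|S|=s+1$ and $\bar p=n\vee p$.

Split the sample into three parts, the first two of sizes $\lfloor n/2\rfloor$ and $\lfloor n/5\rfloor$. On the first part, consider

$$Q(\beta)=\sum_i|y_i-\mathbf x_i^T\beta|+\sum_{j=1}^p w_j|\beta_j|. \tag{2}$$

Let $\tilde\beta$ minimize (2) with $w_j=(n\log n\log\bar p)^{1/2}$. Let $\hat\beta$ minimize it with the weights of Zheng et al. (2013),

$$w_j=\lambda_n\big(|\tilde\beta_j|^{-1}\wedge\sqrt n\big),\qquad \sqrt s\,\log\bar p\,\log n\le\lambda_n\le\sqrt n/\log n. \tag{3}$$

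The upper endpoint in (3) can be used without knowing $s$. Set $\hat S=\{0\}\cup\{j:|\hat\beta_j|>1/\log n\}$.

We now weight the observations in the same way as the coefficients. Giving a residual $r$ the weight $|r|^{-1}\wedge h^{-1}$ turns the median score into $\operatorname{sgn}(r)(|r|^{-1}\wedge h^{-1})$. We use its smooth counterpart, the Cauchy score

$$\psi_h(r)=\frac{r}{h^2+r^2},$$

and lower $h$ gradually. Inverse-residual weights appear in Candès et al. (2008), and gradual sharpening of a loss in Blake and Zisserman (1987).

Start from $\beta^{(0)}=\hat\beta_{\hat S}$, keep only the covariates in $\hat S$, and put $D=|\hat S|$. Let $\hat\alpha\in[2/3,3/2]$ be the estimate of Section 3.4, computed from the second part of the sample, and let $\hat\gamma=\max(\hat\alpha,2\hat\alpha-1)$. For integers $j$ define

$$\ell_j=|j|+1,\qquad h_j=2^{-j}\wedge1,\qquad \eta_j=h_j^{2-\hat\alpha}\ell_j^{-3},\qquad n_j=\lfloor n/(8\ell_j^8)\rfloor .$$

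Let $L=(\log n)^{40}$ and $J_0=\lceil\log_2n\rceil$. Let $J$ be the largest $j\ge0$ with $nh_j^{\hat\gamma}\ge DL$; if there is none, return $\beta^{(0)}$. Run the stages $j=-J_0,\dots,J$ in order. Stage $j$ consists of $\ell_j^6$ steps

$$\beta^{(t)}=\beta^{(t-1)}+\frac{\eta_j}{n_j}\sum_{i\in I_t}\mathbf x_i\,\psi_{h_j}\big(y_i-\mathbf x_i^T\beta^{(t-1)}\big). \tag{4}$$

Each $I_t$ is a fresh batch of $n_j$ observations from the third part. There are enough of them, because $\sum_j\ell_j^6n_j<0.29n$. The last iterate is our estimator $\hat\beta^\dagger$. It requires two linear programs and one further pass through the data.

A variant $\hat\beta^\ddagger$ allows small coefficients. It takes a bound $\bar s\ge s$, keeps all covariates, and uses $\beta^{(0)}=\tilde\beta$ and $D=\bar s\log\bar p$. After each step (4), it soft-thresholds every coordinate at

$$\theta_j=(\log n)^3\big(h_j^{2-\hat\gamma}\log\bar p/n\big)^{1/2}.$$

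## 3. Asymptotic properties

### 3.1. Regularity conditions

The model may change with $n$, but the positive constants $\alpha,c_0,C_0,\zeta,b_0$ are fixed.

**H1** (Shape). Given $\mathbf x$, the error has a density that is symmetric about zero and nonincreasing on $(0,\infty)$. Equivalently, by Khinchine's theorem (Feller, 1971, Section V.9), $\epsilon=\sigma U$, where $\sigma>0$ and $U$ is uniform on $[-1,1]$ and independent of $(\mathbf x,\sigma)$.

**H2** (Vanishing scale). $c_0t^\alpha\le P(\sigma\le t)\le C_0t^\alpha$ for $0<t\le1$.

**H3** (Covariates). For all unit vectors $v$, all $t>0$, and all subspaces $\mathcal V$ with orthogonal projection $P_{\mathcal V}$:

- (a) $P(|v^T\mathbf x|>t)\le2e^{-c_0t}$;
- (b) $E[(v^T\mathbf x)^21(\sigma\le1)]\ge c_0$;
- (c) $P(\|P_{\mathcal V}\mathbf x\|^2\le c_0\dim\mathcal V)\le C_0e^{-c_0\dim\mathcal V}$.

**H4** (Growth). $s\ge1$ and $s\log^2\bar p\le n^{1-\zeta}$.

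**H5** (Separation). Every nonzero slope has absolute value at least $b_0$.

The following condition is *not* needed for the main bound.

**H6** (No weak direction). $E[\mathbf x\mathbf x^T/(h^2+\sigma^2)]\succeq c_0h^{\alpha-2}\{\log(2/h)\}^{-2}I$ for $0<h\le1$.

Condition H2 concerns only the marginal density $f$ of $\epsilon$, since $P(\sigma\le t)=\int_{-t}^t\{f(u)-f(t)\}\,du$ at continuity points of $f$. For $\alpha<2$, H1 and H2 hold when $\epsilon=g(\mathbf x)e$, where $P(|g(\mathbf x)|\le t)\asymp t^\alpha$ and $e$ is independent of $\mathbf x$ with a symmetric unimodal Lipschitz density. No moment of $e$ is required. The function $g$ need only be measurable, and it may involve all $p$ covariates.

If $\mathbf z\sim N(0,\Sigma)$ with eigenvalues bounded away from $0$ and $\infty$, then H3 holds for *every* joint law of $(\mathbf x,\sigma)$ satisfying H2, after adjusting constants. Parts (a) and (c) are normal and chi-squared tail bounds. Part (b) holds because $P(\sigma\le1)$ is bounded below, while $\sup_vP(|v^T\mathbf x|\le t)\to0$ as $t\to0$. Condition H5 is condition A5 of Zheng et al. (2013).

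### 3.2. Rates of convergence

Throughout, $\gamma=\max(\alpha,2\alpha-1)$.

**Theorem 3.1.** *Let H1–H5 hold with $2/3<\alpha<3/2$. Then:*

1. *$P(\hat S=S)\to1$.*
2. *Whatever the dependence between $\sigma$ and $\mathbf x$,*
$$\|\hat\beta^\dagger-\beta^*\|=O_p\Big(n^{-1/2}+(\log n)^{60}(s/n)^{1/\gamma}\Big).$$
3. *If H6 also holds, the term $n^{-1/2}$ can be omitted.*

**Remark 3.1.** The error of the whole vector is $O_p(n^{-1/2})$ whenever $s\le n^{1-\gamma/2}(\log n)^{-120}$. For $\alpha=1$ this includes all $s=o(n^{1/3})$, the range of sparsity in Zheng et al. (2013).

**Remark 3.2.** The first term is free of $s$ because an event of probability $h^\alpha$ can be thin in only $O(\log(2/h))$ directions. The steps at scale $h$ contract the error in all other directions and add little noise in the exceptional ones. The exceptional directions change with $h$, and the algorithm never has to find them.

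**Theorem 3.2.** *Let H1–H4 and H6 hold with $2/3<\alpha<3/2$. Suppose that $\bar s\ge s$ and $\bar s\log^2\bar p\le n^{1-\zeta}$. Then, without H5,*
$$\|\hat\beta^\ddagger-\beta^*\|=O_p\Big((\log n)^{60}(\bar s\log\bar p/n)^{1/\gamma}\Big).$$

### 3.3. Optimality

Call $r_n$ a *lower bound* for a class of models if the following holds for some $c>0$ and all large $n$: every estimator has error at least $cr_n$, with probability at least $c$, in some model of the class.

**Theorem 3.3.** *Let $\mathbf z\sim N(0,I_p)$ and let H4 hold. Consider the models satisfying H1–H3, with $c_0$ small enough and $C_0$ large enough.*

1. *For $2/3<\alpha<3/2$, $n^{-1/2}+(s/n)^{1/\gamma}$ is a lower bound, even under H5 and with $S$ known. The second term remains a lower bound under H6.*
2. *For $3/2<\alpha<3$, $\sqrt{s/n}$ is a lower bound, even under H5 and with $S$ known.*
3. *For $2/3<\alpha<3/2$, under H6, $\{s\log(ep/s)/n\}^{1/\gamma}$ is a lower bound over all vectors with at most $s$ nonzero slopes.*

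The reweighting steps are what produce the gain.

**Proposition 3.4.** *Let H1–H5 hold with $2/3<\alpha<3/2$, and let $s\to\infty$. With probability tending to one, the oracle median regression estimator and the adaptive $L_1$ estimator (2)–(3), computed from the whole sample, both have error at least*
$$(s/n)^{1/\{2(\alpha\wedge1)\}}(\log n)^{-6}.$$

**Remark 3.3.** Condition H3(c) cannot simply be dropped. Let $\mathbf z=V\mathbf z'$ and $\epsilon=Ve$, where $\mathbf z'$ and $e$ are standard normal, $V$ is uniform on $(0,1)$, and all three are independent. Then H1, H2 and H3(a,b) hold with $\alpha=1$. Even if $V$ and the intercept are revealed, division by $V$ leaves an ordinary Gaussian regression, whose minimax error is $\sqrt{s/n}$.

### 3.4. The choice of $\hat\alpha$

The step sizes depend on the unknown $\alpha$. Under H1 and H2,
$$E\psi_h'(\epsilon)=E(h^2+\sigma^2)^{-1}\asymp h^{\alpha-2}.$$
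Put $\bar h=(D/n)^{1/8}$, and let $\hat\kappa$ be the average of $\psi'_{\bar h}(y_i-\mathbf x_i^T\beta^{(0)})$ over the second part of the sample. We take

$$\hat\alpha=2+\log\hat\kappa/\log\bar h,$$

truncated to $[2/3,3/2]$, and $\hat\alpha=1$ if this expression is undefined. Lemma B2 shows that the error in $\hat\alpha$ changes the tuning parameters only by bounded factors.

## 4. Analysis of the heterogeneous simulation model

Let $\mathbf z\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues bounded away from $0$ and $\infty$. Let $\epsilon=\sigma_0\Phi(z_k)e$, where $\sigma_0>0$ is fixed and $e$ is an independent standard normal variable. Model 2 of Zheng et al. (2013) has $\Sigma_{ij}=2^{-|i-j|}$.

**Corollary 4.1.** *Let H4 hold in this model.*

1. *Under H5, $\hat\beta^\dagger$ has error $O_p((\log n)^{60}s/n)$, and $s/(n\log n)$ is a lower bound. If $s\to\infty$, the two estimators of Proposition 3.4 have error at least $\sqrt{s/n}\,(\log n)^{-6}$ with probability tending to one.*
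2. *Without H5, $\hat\beta^\ddagger$ with $\bar s=s$ has error $O_p((\log n)^{60}s\log\bar p/n)$, and $s\log(ep/s)/(n\log n)$ is a lower bound.*

**Proof.** Write $e=RU$, where $R$ has the chi distribution with three degrees of freedom. Then $\sigma=\sigma_0\Phi(z_k)R$. Since $ER^{-1}<\infty$, H1–H3 hold with $\alpha=1$.

To check H6, put $\ell=\log(2/h)$ and condition on the event $\{\Phi(z_k)\le h\}$, which has probability $h$. By the Mills ratio bound, $z_k$ then has density at most $C\sqrt\ell$, and hence variance at least $c/\ell$. Its second moment is at most $C\ell$. The second moment matrix of $(1,z_k)$ therefore has determinant at least $c/\ell$ and trace at most $C\ell$. Its least eigenvalue is at least $c/\ell^2$.

For a unit vector $v$, write $v^T\mathbf x=a+bz_k+Y$, where $Y$ is centered and independent of $z_k$. Then $a^2+b^2+EY^2\ge c$, so
$$E[(v^T\mathbf x)^21\{\Phi(z_k)\le h,\ R\le1\}]\ge ch/\ell^2 .$$
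On this event $h^2+\sigma^2\le Ch^2$, which gives H6. Now apply Theorems 3.1 and 3.2 and Proposition 3.4. The lower bounds are proved in Appendix D. □

The scales $\Phi(z_1)$ and $|z_1|$ both have $\alpha=1$. The second forces the term $n^{-1/2}$ (Appendix D), and the first does not. The estimator $\hat\beta^\dagger$ attains the appropriate rate in each case, up to logarithms.

## 5. Conclusion

Under H1–H5 with $2/3<\alpha<3/2$, the optimal error is governed by the peak of the marginal error density. Unknown dependence on the covariates adds at most $n^{-1/2}$, and in the worst case it adds exactly that order.

The results concern the median and use symmetry and unimodality. They do not cover $\alpha\le2/3$, or small coefficients in the absence of H6. The powers of $\log n$ have not been optimized. They are too large for the stated schedule to be useful at ordinary sample sizes, so we make no finite-sample claim.

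## Appendix A. The reweighted score

In all proofs $n$ is large, and $c,C>0$ depend only on the constants in the conditions. In Appendices A–C, $2/3<\alpha<3/2$.

Let $0<h\le1$, $\ell\ge\log_2(2/h)$ and $W=1\wedge(h/\sigma)^{3/2}$. Summing H2 over dyadic ranges of $\sigma$ gives

$$EW\le Ch^\alpha,\qquad P(|\epsilon|\le h)=E(1\wedge h/\sigma)\le C\ell h^{\alpha\wedge1}. \tag{A.1}$$

Since $\psi_h(r)=\operatorname{Re}(r-ih)^{-1}$, we also have

$$|\psi_h^{(k)}(r)|\le k!\,(h^2+r^2)^{-(k+1)/2}. \tag{A.2}$$

**Lemma A1.** *Fix $\sigma>0$ and $t\in\mathbb R$. Then $E\psi_h(\sigma U-t)=-t\,m(\sigma,t)$, where $m(\sigma,0)=(h^2+\sigma^2)^{-1}$ and*

$$0\le m(\sigma,t)\le4h^{-2}W,\qquad |m(\sigma,t)-m(\sigma,0)|\le Ct^2h^{-4}W .$$

*Moreover, $E\psi_h(\sigma U-t)^2\le h^{-2}(1\wedge h/\sigma)$.*

**Proof.** Integration shows that $m$ is even in $t$ and that, for $t>0$,

$$m(\sigma,t)=\frac1{4\sigma t}\log\Big(1+\frac{4\sigma t}{h^2+(\sigma-t)^2}\Big).$$

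The inequality $\log(1+u)\le u$ gives $m\le h^{-2}$, and also $m\le4\sigma^{-2}$ when $t\le\sigma/2$. When $t>\sigma/2$, the inequality $\log(1+u)\le4u^{1/4}$ gives $m\le4\sigma^{-3/2}h^{-1/2}$. This proves the first bound.

With $U'$ an independent copy of $U$,
$$m(\sigma,t)=E\psi_h'(\sigma U'+tU)=\sigma^{-1}E\psi_h(\sigma+tU).$$
Expand each expression to second order in $t$ and use (A.2). The first gives $|m(\sigma,t)-m(\sigma,0)|\le t^2h^{-4}$, which suffices if $\sigma\le2h$. The second gives the bound $3t^2\sigma^{-4}$ for $|t|\le\sigma/2$, which suffices if $\sigma>2h$ and $|t|\le h$. If $|t|>h$, use $0\le m\le4h^{-2}W$.

The last assertion follows from $|\psi_h|\le1/(2h)$ and $\int\psi_h^2=\pi/(2h)$. □

**Lemma A2.** *Assume H1–H3. Put $M(\delta)=E[\mathbf x\mathbf x^Tm(\sigma,\mathbf x^T\delta)]$ and $M=M(0)$. For all $\delta$, all unit vectors $v$ and all integers $q\ge2$:*

- *(a) $E[\mathbf x\,\psi_h(\epsilon-\mathbf x^T\delta)]=-M(\delta)\delta$, and $0\preceq M(\delta)\preceq C\ell^2h^{\alpha-2}I$;*
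- *(b) $\|\{M(\delta)-M\}\delta\|\le C\ell^4h^{\alpha-4}\|\delta\|^3$;*
- *(c) $E|v^T\mathbf x\,\psi_h(\epsilon-\mathbf x^T\delta)|^q\le q!\,(C\ell/h)^q\,\ell h^{\alpha\wedge1}$;*
- *(d) $M$ has at most $C\ell$ eigenvalues below $ch^{\alpha-2}$, and none if $h=1$.*

*The same holds for every subvector of $\mathbf x$.*

**Proof.** Let $0\le Y\le1$ be any random variable. Split the expectation at $|v^T\mathbf x|=C\ell$, and apply H3(a) and the Cauchy–Schwarz inequality to the tail. This gives

$$E[Y|v^T\mathbf x|^q]\le q!\,(C\ell)^q(EY+h^2).$$

Parts (a)–(c) now follow from Lemma A1 and (A.1) by conditioning on $(\mathbf x,\sigma)$. For (a) take $Y=W$ and $q=2$. For (b) take $Y=W$ and $q=4$, and use $|a||b|^3\le a^4+b^4$. For (c) take $Y=1\wedge h/\sigma$.

For (d), let $\mathcal V$ be any subspace of dimension $k$. By H2 and H3(c),

$$\operatorname{tr}(P_{\mathcal V}M)\ge\frac{E[\|P_{\mathcal V}\mathbf x\|^21(\sigma\le h)]}{2h^2}\ge\frac{c_0k}{2h^2}\big(c_0h^\alpha-C_0e^{-c_0k}\big).$$

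If $k>C\ell$, this is at least $c_0^2kh^{\alpha-2}/4$. The eigenvectors with eigenvalues below $c_0^2h^{\alpha-2}/4$ therefore span at most $C\ell$ dimensions. For $h=1$, H3(b) gives $M\succeq c_0I/2$. Finally, subvectors inherit H3. □

## Appendix B. The pilot estimators

For the weights in (2), put $a=(\sum_{j\in S\setminus\{0\}}w_j^2)^{1/2}$ and $w=\min_{j\notin S}w_j$.

**Lemma B1.** *Under H1–H4, $\|\tilde\beta-\beta^*\|\le C(d\log n\log\bar p/n)^{1/2}$ with probability tending to one. If H5 also holds, then with probability tending to one the weights (3) satisfy*

$$a\le C\sqrt{nd}/\log n,\qquad w\ge c(n\log n\log\bar p)^{1/2}, \tag{B.1}$$

*and we have $\|\hat\beta-\beta^*\|\le\sqrt{d/n}\,\log n$ and $\hat S=S$. The same holds if the whole sample is used.*

**Proof.** We use a convexity argument of the kind in van de Geer (2008), which needs no upper bound on the density. The difference $E|\sigma U-t|-E|\sigma U|$ is nonnegative, and it is at least $(t^2-|t|^3)/2$ when $\sigma\le1$. By H3(a,b), for small $\|\delta\|$,
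$$E(|\epsilon-\mathbf x^T\delta|-|\epsilon|)\ge c\|\delta\|^2 .$$

For $\theta>0$ define
$$N(\delta)=\|\delta\|+\theta\|\delta_{S^c}\|_1,\qquad \Gamma=\sqrt{nd}+\theta^{-1}\sqrt{n\log\bar p}.$$
Let $Z$ be the supremum over $N(\delta)\le r$ of the absolute deviation of $\sum_i(|\epsilon_i-\mathbf x_i^T\delta|-|\epsilon_i|)$ from its mean. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), followed by Bernstein's maximal inequality, give $EZ\le Cr\Gamma$.

Suppose that $a_n=o(n)$ and $a_n/\Gamma\to\infty$, and that $a\le a_n$ and $w\ge6\theta a_n$ with probability tending to one. If $N(\delta)=r$, one of the two terms of $N(\delta)$ is at least $r/2$. Hence, for small $r$,

$$Q(\beta^*+\delta)-Q(\beta^*)\ge\min\{cnr^2,\ wr/(2\theta)\}-Z-ar .$$

With $r=3a_n/(cn)$, the right side is at least $2a_nr-Z$, which is positive with probability tending to one. By convexity, every minimizer is then within $Ca_n/n$ of $\beta^*$.

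For $\tilde\beta$, take $\theta=1/(6\sqrt d)$ and $a_n=(nd\log n\log\bar p)^{1/2}$. The resulting bound, together with H5 and (3), gives (B.1). For $\hat\beta$, take $\theta=(\log\bar p/d)^{1/2}$ and $a_n=\sqrt{nd}\,(\log n)^{1/4}$. Its error is then $o(1/\log n)$ by H4, so H5 gives $\hat S=S$. □

Under the hypotheses of either Theorem 3.1 or Theorem 3.2, it follows that with probability tending to one

$$\|\beta^{(0)}-\beta^*\|\le\sqrt{D/n}\,\log n. \tag{B.2}$$

**Lemma B2.** *Under either set of hypotheses, $|\hat\alpha-\alpha|\le C/\log n$ with probability tending to one.*

**Proof.** Condition on the first part of the sample, on the event of Lemma B1. By H2 and (A.1), $\kappa:=E\psi'_{\bar h}(\epsilon)\asymp\bar h^{\alpha-2}\ge1$. By (A.2) and (B.2),

$$E|\hat\kappa-\kappa|\le C\bar h^{-3}\|\beta^{(0)}-\beta^*\|+C\bar h^{-2}n^{-1/2}\le C\bar h\log n\to0 .$$

Thus $\log\hat\kappa=(\alpha-2)\log\bar h+O(1)$ with probability tending to one. Finally, $|\log\bar h|\asymp\log n$ by the growth condition. □

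**Proof of Proposition 3.4.** All statements below hold with probability tending to one. Let $G=\sum_i\operatorname{sgn}(\epsilon_i)\mathbf x_i$. The signs are symmetric and independent of the covariates, so
$$E\|G_S\|^2\ge c_0nd,\qquad \operatorname{Var}\|G_S\|^2\le C(nd^2+n^2d).$$
Since $d\to\infty$, we get $\|G_S\|\ge c\sqrt{nd}$. Bernstein's inequality and (B.1) give $\|G\|_\infty\le w$ and $a=o(\|G_S\|)$. By convexity of the absolute value,

$$Q(\beta^*+\delta)-Q(\beta^*)\ge-2\|G_S\|\,\|\delta\|\quad\text{for all }\delta. \tag{B.3}$$

Let $v=G_S/\|G_S\|$, extended by zeros. In $\mathbf x_{iS}^TG_S$, observation $i$ contributes $\pm\|\mathbf x_{iS}\|^2$, and the other summands of $G_S$ are independent of $\mathbf x_i$. By H3(a) and H4, $\max_i\|\mathbf x_{iS}\|^2\le Cd\log^2n\le\|G_S\|$. A union bound therefore gives $\max_i|\mathbf x_i^Tv|\le k_n:=C\log n$.

The inequality $|\epsilon-u|\le|\epsilon|-u\operatorname{sgn}\epsilon+2|u|1(|\epsilon|\le|u|)$ now yields, for $t>0$,

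$$Q(\beta^*+tv)-Q(\beta^*)\le-t\|G_S\|+ta+2tk_n\#\{i:|\epsilon_i|\le tk_n\}.$$

Choose $t$ so that $(tk_n)^{\alpha\wedge1}=\sqrt{d/n}\,(\log n)^{-3}$. By (A.1), the last term is $t\,O_p(\sqrt{nd}/\log n)$, so the right side is at most $-t\|G_S\|/2$. By (B.3), every minimizer is at distance at least $t/4$ from $\beta^*$. This implies the stated bound, since $1+3/(\alpha\wedge1)<6$. For the oracle estimator, restrict $\delta$ to $S$ and set $a=0$. □

## Appendix C. Upper bounds

Condition on the first two parts of the sample, on the events of Lemmas B1 and B2. The tuning parameters are then nonrandom. Since $h_j\ge n^{-3/2}$ for $j\le J$, we have

$$\eta_j\asymp h_j^{2-\alpha}\ell_j^{-3},\qquad h_J\asymp(DL/n)^{1/\gamma},\qquad J\asymp\log n .$$

Number the steps $t=1,\dots,T$, where $T\le C\log^7n$. Let $j(t)$ be the stage of step $t$, with $j(0)=-J_0$. Put $\delta_t=\beta^{(t)}-\beta^*$. Let $M_j(\cdot)$ and $M_j$ be the matrices of Lemma A2 for $h=h_j$, $\ell=\ell_j$ and the covariates in use.

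Before any thresholding, step (4) in stage $j$ produces the error

$$\{I-\eta_jM_j(\delta_{t-1})\}\delta_{t-1}+\xi_t=A_t\delta_{t-1}+R_t+\xi_t,\qquad A_t=I-\eta_jM_j. \tag{C.1}$$

Here $\xi_t$ has mean zero given the past. Since $\gamma=2\alpha-(\alpha\wedge1)$, Lemma A2(b,c) gives

$$\|R_t\|\le C\ell_jh_j^{-2}\|\delta_{t-1}\|^3,\qquad \operatorname{Cov}(\xi_t\mid\text{past})\preceq C\ell_j^5h_j^{2-\gamma}n^{-1}I. \tag{C.2}$$

Both bounds hold for every value of $\delta_{t-1}$.

By Lemma A2(a), $\eta_j\|M_j(\delta)\|\le C/\ell_j$. So there is a constant $j_0$ such that

$$0\preceq I-\eta_jM_j(\delta)\preceq I\qquad\text{for all }\delta\text{ and all }|j|\ge j_0. \tag{C.3}$$

The stages with $|j|<j_0$ contain a bounded number of steps, each with $\|A_t\|\le C$.

For Theorem 3.1 we work in $\mathbb R^S$. Set $\iota=1$ when proving part 2 and $\iota=0$ when proving part 3. Let $\Pi_{t,u}=A_u\cdots A_{t+1}$, with $\Pi_{u,u}=I$. These matrices are nonrandom. The next lemma is the source of the dimension-free term.

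**Lemma C1.** *We have $\|\Pi_{t,u}\|\le C$ for $0\le t\le u$, and $\|\Pi_{0,u}\|\le Cn^{-2}$ if $j(u)\ge1$. With $j=j(t)$ and $k=j(u)$,*

$$\|\Pi_{t,u}\|_F\le C\big(\iota\,4^{j\wedge0}\ell_j^{1/2}+\sqrt d\,4^{-(k-j)}\big).$$

**Proof.** The first bound follows from (C.3) and the sentence after it.

If $\iota=1$, let $P_i$ project onto the eigenvectors of $M_i$ with the small eigenvalues in Lemma A2(d). If $\iota=0$, let $P_i=0$. In both cases $\operatorname{rank}P_i\le C\iota\ell_i$, and $P_i=0$ for $i\le0$. On the range of $I-P_i$, the eigenvalues of $\eta_iM_i$ are at least $c\ell_i^{-5}$, by Lemma A2(d) or by H6.

Let $F_i=(I-\eta_iM_i)^{\ell_i^6}$ be the product over stage $i$, and let $F_i'=F_i(I-P_i)$. After enlarging $j_0$,
$$\|F_i'\|\le e^{-c\ell_i}\le1/4\qquad\text{for }|i|\ge j_0 .$$
Since $F_i=F_i'$ for $i\le0$, we get $\|\Pi_{0,u}\|\le C4^{-J_0}\le Cn^{-2}$ when $j(u)\ge1$.

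The Frobenius bound is immediate if $k\le j+1$. Otherwise $\Pi_{t,u}$ equals, up to a factor of bounded operator norm on each side,

$$F_{k-1}\cdots F_{j+1}=F'_{k-1}\cdots F'_{j+1}+\sum_{i=j+1}^{k-1}F_{k-1}\cdots F_i\,P_i\,F'_{i-1}\cdots F'_{j+1}.$$

The first term has Frobenius norm at most $C\sqrt d\,4^{-(k-j)}$. The $i$th summand vanishes for $i\le0$, and otherwise has Frobenius norm at most $C\iota\ell_i^{1/2}4^{-(i-j)}$. Summing over $i>j\vee0$ finishes the proof. □

**Proof of Theorem 3.1.** Part 1 is contained in Lemma B1. For the other parts, iterate (C.1):

$$\delta_u=\Pi_{0,u}\delta_0+Z_u+\sum_{t\le u}\Pi_{t,u}R_t,\qquad Z_u=\sum_{t\le u}\Pi_{t,u}\xi_t. \tag{C.4}$$

Write $k=j(u)$, and define
$$\rho_k^2=(\iota+dh_k^{2-\gamma})/n,\qquad \Lambda=(\log n)^{10}.$$
Note that $2/3<\gamma<2$, $\rho_{k-1}\le2\rho_k$ and $\rho_k\ge n^{-3/2}$.

*The linear terms.* The summands of $Z_u$ are orthogonal. By (C.2) and Lemma C1,

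$$E\|Z_u\|^2\le\frac Cn\sum_{j\le k}\ell_j^{11}h_j^{2-\gamma}\big(\iota\,16^{j\wedge0}\ell_j+d\,16^{-(k-j)}\big)\le\frac Cn\big(\iota+d\,\ell_k^{11}h_k^{2-\gamma}\big). \tag{C.5}$$

The series multiplying $\iota$ converges over all $j\in\mathbb Z$, because $\gamma<2$. For the other series we used $h_j^{2-\gamma}\le4^{k-j}h_k^{2-\gamma}$ and $\ell_j\le\ell_k(1+k-j)$.

By Chebyshev's inequality and a union bound over the $T$ steps, with probability at least $1-C(\log n)^{-2}$,

$$\|Z_u\|\le\Lambda\rho_{j(u)}\quad\text{for all }u. \tag{C.6}$$

By (B.2) and Lemma C1, $\|\Pi_{0,u}\delta_0\|$ is at most $C\rho_k\log n$ if $k\le0$, and at most $\rho_k$ if $k\ge1$.

*The remainder.* If $\iota=0$, put $K=J$. If $\iota=1$, let $K$ be the largest $j\le J$ with $nh_j^2\ge L$. In both cases $K\to\infty$, and $\rho_k^2/h_k^2\le C/L$ for $k\le K$. Moreover,

$$\rho_j^3/h_j^2\asymp n^{-3/2}\big(\iota h_j^{-2}+d^{3/2}h_j^{1-3\gamma/2}\big),$$

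and the right side is nondecreasing in $j$, because $\gamma>2/3$.

On the event (C.6), we show by induction that $\|\delta_u\|\le3\Lambda\rho_{j(u)}$ whenever $j(u)\le K$. It holds for $u=0$ by (B.2). If it holds before step $u$, then (C.2) gives

$$\Big\|\sum_{t\le u}\Pi_{t,u}R_t\Big\|\le CT(\log n)\Lambda^3\frac{\rho_k^3}{h_k^2}\le\frac{C(\log n)^{38}}L\,\rho_k\le\rho_k .$$

With (C.4), this completes the induction. It also shows that, at the last step $u$ of stage $K$,

$$\|\delta_u\|\le\|Z_u\|+2\rho_K. \tag{C.7}$$

*The stages after $K$.* Here the error may exceed $h_j$, so we do not linearize. By the left side of (C.1), together with (C.2) and (C.3), each step increases the conditional mean of $\|\delta_t\|^2$ by at most $Cd\ell_j^5h_j^{2-\gamma}/n$. Hence

$$E\big(\|\delta_T\|^2\mid\text{steps up to }u\big)\le\|\delta_u\|^2+C(\log n)^{11}dh_K^{2-\gamma}/n .$$

*The rate.* Put $h_*=(d/n)^{1/\gamma}$. The last display, (C.5), (C.7) and Markov's inequality give

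$$\|\delta_T\|=O_p\big(\iota n^{-1/2}+(\log n)^6h_*^{\gamma/2}h_K^{1-\gamma/2}\big).$$

If $K=J$, then $h_K\le CL^{1/\gamma}h_*$, and the second term is at most $C(\log n)^6Lh_*$. If $K<J$, then $\iota=1$ and $h_K\le2\sqrt{L/n}$. The weighted arithmetic–geometric mean inequality then bounds the second term by

$$C(\log n)^6L^{1/3}h_*^{\gamma/2}(n^{-1/2})^{1-\gamma/2}\le C\big\{n^{-1/2}+(\log n)^{18}Lh_*\big\}.$$

This proves parts 2 and 3. □

**Proof of Theorem 3.2.** Work in $\mathbb R^{p+1}$, and now put $\rho_j^2=Dh_j^{2-\gamma}/n$. For $j\le J$ we have $\rho_j^2\le Ch_j^2/L$.

Apply Bernstein's inequality given the past, using Lemma A2(c), and take a union bound over coordinates and steps. With probability tending to one, for all $t$,

$$\|\xi_t\|_\infty\le C\ell_j^{5/2}\Big(\frac{h_j^{2-\gamma}\log\bar p}n\Big)^{1/2}\Big\{1+\ell_j^4\Big(\frac{\log\bar p}{nh_j^{\alpha\wedge1}}\Big)^{1/2}\Big\}\le\theta_j .$$

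The last inequality uses $nh_j^{\alpha\wedge1}\ge nh_j^\gamma\ge cL\log\bar p$.

Let $v=A_t\delta_{t-1}+R_t$. After soft thresholding, the $i$th coordinate of the error is at most $|v_i|$ in absolute value for $i\notin S$, and at most $|v_i|+2\theta_j$ for $i\in S$. Therefore

$$\|\delta_t\|\le\big(\|A_t\|+C\ell_jh_j^{-2}\|\delta_{t-1}\|^2\big)\|\delta_{t-1}\|+C(\log n)^3\rho_j. \tag{C.8}$$

We claim that $\|\delta_t\|\le\Lambda\rho_{j(t)}$ for all $t$. It holds at $t=0$ by (B.2). While it holds, the second term in the parentheses in (C.8) is $O((\log n)^{-19})$. By H6 and (C.3), the whole factor is then at most $1-c\ell_j^{-5}$ for $|j|\ge j_0$, and it is bounded otherwise. After enlarging $j_0$, its product over a stage with $|j|\ge j_0$ is at most $1/4$. Iterating (C.8), with $k=j(u)$, gives

$$\|\delta_u\|\le C4^{-(k+J_0)}\|\delta_0\|+C(\log n)^9\sum_{j\le k}4^{-(k-j)}\rho_j\le C(\log n)^9\rho_k .$$

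This proves the claim by induction. Finally, $\Lambda\rho_J\le C\Lambda L\,(D/n)^{1/\gamma}$. □

## Appendix D. Lower bounds

**Proof of Theorem 3.3.** Let $e$ be an independent standard normal variable. If $P(V\le t)\asymp t^\alpha$ on $(0,1]$ with $\alpha<3$, then $\epsilon=Ve$ satisfies H1 and H2. This follows as in Section 4, because $ER^{-\alpha}<\infty$.

*The term $n^{-1/2}$.* Take $V=|z_1|^{1/\alpha}$. Changing $\beta_1^*$ by $t$ gives Kullback–Leibler divergence $\tfrac12nt^2E|z_1|^{2-2/\alpha}$, which is finite because $\alpha>2/3$. Le Cam's two-point bound with $t=cn^{-1/2}$ gives the result (Tsybakov, 2009, Chapter 2).

*The terms involving $s$.* Let $\nu=s$ in parts 1 and 2, and $\nu=s\log(ep/s)$ in part 3. By the Varshamov–Gilbert bound and its sparse version (Massart, 2007, Lemmas 4.7 and 4.10), there is a set $\mathcal D$ of $s$-sparse slope vectors with norms at most $r$, mutual distances at least $cr$, and $\log|\mathcal D|\ge c\nu\vee\log8$. (For bounded $\nu$, use equally spaced points on one axis.) In parts 1 and 2, take these vectors supported on $S$ and add $2b_0$ to each active slope, so that H5 holds for small $r$.

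Let $\delta$ be uniform on $\mathcal D$, and let $\mathcal I$ be its mutual information with the data. By Fano's inequality, $r$ is a lower bound if $\mathcal I\le\frac13\log|\mathcal D|$. It therefore suffices to find errors for which

$$\mathcal I\le Cnr^{\gamma\wedge2}\qquad(r\le1),$$

and then to take $r=c(\nu/n)^{1/(\gamma\wedge2)}$. We choose $V$ independent of $\mathbf x$, so that H6 holds.

If $\alpha\le1$, let $P(V\le t)=t^\alpha$ on $[0,1]$, and reveal each $V_i$. The Gaussian channel bound and Jensen's inequality give
$$\mathcal I\le\frac n2E\log(1+r^2/V^2)\le Cnr^\alpha .$$

If $\alpha>1$, let $V=1$ with probability $1/2$, and otherwise let $V$ have the preceding law. The density $g$ of $Ve$ is bounded and satisfies $g\ge\phi/2$, where $\phi$ is the standard normal density. Let $\phi_v$ be the $N(0,v^2)$ density. For $0<v\le1$ and $|t|\le1$, a change of variables gives
$$\int\frac{\phi_v(u-t)^2}{\phi(u)}\,du\le\frac Cv,\qquad \int\frac{\phi_v'(u-t)^2}{\phi(u)}\,du\le\frac C{v^3}.$$
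Hence $\{\phi_v(\cdot-t)-\phi_v\}/\sqrt\phi$ has $L_2$ norm at most $Cv^{-1/2}(1\wedge|t|/v)$. Bound the Kullback–Leibler divergence by the chi-squared divergence and apply Minkowski's inequality. For $|t|\le1$ and $\alpha\ne3/2$, this gives

$$\mathrm{KL}\big(g(\cdot-t)\,\|\,g\big)\le C\big\{E[V^{-1/2}(1\wedge|t|/V)]\big\}^2\le C|t|^{(2\alpha-1)\wedge2}.$$

For $|t|>1$, the bounds $\phi/2\le g\le C$ show that the divergence is at most $Ct^2$. Averaging over $t=\mathbf x^T\delta$ gives the required bound on $\mathcal I$. □

**Lower bounds in Corollary 4.1.** Use the same sets $\mathcal D$. Since $E[(\mathbf x^T\delta)^2\mid z_k]\le Cr^2(1+z_k^2)$, the Gaussian channel bound gives

$$\mathcal I\le\frac n2E\log\Big(1+\frac{Cr^2(1+z_k^2)}{\Phi(z_k)^2}\Big).$$

Because $\Phi(z_k)$ is uniform, the event $\{|z_k|\le\log n\}$ contributes at most $Cnr\log n$. The logarithm is always at most $C(1+z_k^2)$, so the complement contributes $o(1)$. Take $r=c\nu/(n\log n)$. □
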